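# Cutting Any Distribution in Hilbert Space: Universally Consistent Cheeger Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheeger cuts of neighborhood graphs are known to be consistent when the data have a density bounded above and below on a regular domain or manifold. We construct a weighted graph whose Cheeger cuts are consistent for **every** Borel probability measure on a separable Hilbert space. Its weights are the transition probabilities of adding Gaussian noise to a sample point and denoising back to the sample, and its parameters do not depend on the distribution. Almost surely, the graph cut functional Γ-converges to the perimeter of the measure, the Cheeger constants converge, and optimal graph cuts extend to asymptotically optimal partitions of the space. The proof rests on a dimension-free rounding inequality with a sharp constant. In $\mathbb R^d$, edges of length $n^{-1/(d+1)+o(1)}$ suffice, and for $d\ge2$ no graph construction can improve this exponent. We also show that degree and Sinkhorn normalizations of the Gaussian kernel can produce spurious cuts, already on an interval.

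## 1 Introduction

Many clustering methods build a similarity graph on the sample and look for a cut of small weight between two large parts (Shi and Malik, 2000). The Cheeger cut is the basic example. Its statistical justification is consistency: as the sample grows, the graph problem approaches an isoperimetric problem for the data distribution (García Trillos et al., 2016; Müller and Penrose, 2020).

These guarantees require a regular domain or manifold of a single finite dimension, and a density bounded away from zero and infinity. They exclude densities that vanish between clusters, unbounded supports, components of different dimensions, fractal supports and functional data. In classification, such assumptions have been known to be unnecessary since Stone (1977). The corresponding question for graph cuts is:

> Is there a rule that builds a weighted graph from the sample alone, such that its Cheeger constant and Cheeger cuts are consistent for every data distribution?

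To our knowledge, this has remained open even on the real line.

In this work, we answer the question positively in every separable Hilbert space. We prove a finite-sample theorem that turns every graph cut into a subset of the space with nearly the same mass and nearly no larger perimeter. We also determine the price of universality. The critical edge length in $\mathbb R^d$, $d\ge 2$, grows from $n^{-1/d}$ for regular densities to $n^{-1/(d+1)}$, up to factors $n^{o(1)}$.

Section 2 discusses earlier work. Section 3 defines the graph and states the consistency results. Section 4 compares it with other constructions through two negative results, and Section 5 discusses limitations. All proofs are in the appendix.

## 2 Related work

Narayanan et al. (2006) and Maier et al. (2013) computed the limit of the graph cut induced by a fixed surface. Arias-Castro et al. (2012) proved consistency of Cheeger cuts restricted to a class of regular sets. García Trillos and Slepčev (2016) proved Γ-convergence of graph total variation, from which García Trillos et al. (2016) obtained consistency of unrestricted Cheeger cuts. Müller and Penrose (2020) reached the connectivity radius in all dimensions $d\ge2$, and García Trillos et al. (2022) obtained rates on manifolds. All of these assume a regular density $\rho$. For unnormalized fixed-radius graphs, the limiting perimeter has weight $\rho^2$, which is undefined for a general measure.

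Recent work outside this setting concerns quadratic energies. Bungert and Slepčev (2025) treat two intersecting smooth manifolds of possibly different dimensions. They point out that limits of nonlocal energies on metric measure spaces have not been identified with the Cheeger energy in general. Zhong et al. (2026) prove pointwise convergence of a graph Dirichlet energy for Gaussian data in Hilbert space. Divol (2026) studies spectral stability of empirical Laplacians on metric measure spaces.

Our weights have the bi-stochastic form of Coifman and Hirn (2013). The same noise-and-denoise mechanism underlies the proximal sampler (Lee et al., 2021) and the augmentation graph (HaoChen et al., 2021), which Li and Neuman (2026) analyze on manifolds. We regularize against small dangling sets in the spirit of Zhang and Rohe (2018).

The closest precedent for our rounding inequality is in property testing. Sharpening Kothari et al. (2014), Neeman (2014) showed that, for uniform and Gaussian measures, a set of low noise sensitivity is close to a set of small perimeter. As he does, we combine a gradient bound of Bakry and Ledoux (1996) with the coarea inequality. For an arbitrary measure, the denoising step is not a Gaussian convolution. We therefore split the squared loss into cost-weighted classification losses (Schervish, 1989) and round each one separately. This gives a pointwise inequality that can be integrated against any measure. The passage to Hilbert space uses the cylindrical approximation of Lipschitz functions in Zhang and Scott (2025, Appendix A.2).

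## 3 Cheeger cuts on Hilbert space

Let $\mathcal H$ be a separable Hilbert space, of finite or infinite dimension, with a fixed orthonormal basis. Let $P_d:\mathcal H\to\mathbb R^d$ return the first $d$ coordinates. Let $X_1,X_2,\dots$ be i.i.d. from a Borel probability measure $\mu$ on $\mathcal H$. For $A\subset[n]=\{1,\dots,n\}$, write
$$\mu_n^A=\frac1n\sum_{i\in A}\delta_{X_i},\qquad \mu_n=\mu_n^{[n]}.$$
We write $A_n\to E$ if $\mu_n^{A_n}$ converges weakly to $1_E\,\mu$. Throughout, $\xi,\xi',\xi''$ are independent standard Gaussian vectors in $\mathbb R^d$, and expectations over them hold the sample fixed.

### 3.1 Definitions of the perimeter and the denoising graph

For a Lipschitz function $f$, let $L_f(x)=\lim_{r\downarrow0}\operatorname{Lip}(f|_{B(x,r)})$. If $f$ is $C^1$, then $L_f=\|\nabla f\|$.

**Definition 1.** The *perimeter* of a Borel set $E$ and the *Cheeger constant* of $\mu$ are
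$$\operatorname{Per}(E)=\inf\Big\{\liminf_k\int L_{f_k}\,d\mu:\ f_k\text{ bounded and Lipschitz},\ f_k\to1_E\text{ in }L^1(\mu)\Big\},$$
$$h(\mu)=\inf_{0<\mu(E)<1}\frac{\operatorname{Per}(E)}{\min\{\mu(E),1-\mu(E)\}}.$$

This is the relaxed perimeter used on metric measure spaces (see Miranda, 2003; Ambrosio and Di Marino, 2014). For a smooth positive density and a smooth set, it is the integral of the density over the boundary. The constant $h(\mu)$ is infinite only for a point mass.

**Definition 2.** Fix a dimension $d$, a bandwidth $\sigma>0$ and a regularizer $\theta\ge0$. Put
$$x_i=P_dX_i,\qquad Z_i=x_i+\sigma\xi,\qquad k_i(z)=e^{-\|z-x_i\|^2/(2\sigma^2)},\qquad k_0\equiv\theta.$$
The *denoising graph* has vertices $0,1,\dots,n$ and weights
$$W_{ij}=\mathbb E\left[\frac{k_j(Z_i)}{\sum_{l=0}^nk_l(Z_i)}\right]\quad(i\in[n],\ 0\le j\le n),\qquad W_{0i}=W_{i0}.$$
Its cut functional and Cheeger constant are
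$$\operatorname{Cut}_n(A)=\frac{\sqrt\pi}{n\sigma}\sum_{i\in A}\ \sum_{j\in\{0,\dots,n\}\setminus A}W_{ij},\qquad h_n=\min_{A\subset[n],\ 0<|A|\le n/2}\frac{\operatorname{Cut}_n(A)}{|A|/n}.$$

The weight $W_{ij}$ is the probability that a noisy copy of $x_i$ is attributed to $x_j$ by posterior sampling. Vertex $0$ represents a uniform background, and it prevents isolated outliers from forming cheap cuts. The graph is undirected because
$$W_{ij}=(2\pi\sigma^2)^{-d/2}\int\frac{k_ik_j}{\sum_lk_l}\,dz.\tag{1}$$

Our only assumption concerns the tuning parameters.

**Assumption 3.** The deterministic parameters satisfy $\sigma_n\to0$, $d_n\uparrow\dim\mathcal H$ and, for every $K>0$,
$$\frac{(Kd_n)^{d_n/2}\log n}{\theta_n}\to0,\qquad\frac{K^{d_n}\theta_n}{n\sigma_n^{d_n+1}}\to0.$$

For $\mathcal H=\mathbb R^d$, the two limits say $\log n\ll\theta_n\ll n\sigma_n^{d+1}$. One choice that works in every $\mathcal H$ is
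$$\sigma_n=1/\log n,\qquad\theta_n=\sqrt n,\qquad d_n=\min\{\dim\mathcal H,\lceil\sqrt{\log n}\rceil\}.$$

### 3.2 The universal consistency property

For $\delta>0$, let $\mathcal C_\delta$ be a grid partition of $\mathbb R^d$ into cubes of diameter $\delta\sigma$. We identify each cube with its preimage under $P_d$. The discrepancy between a set $E\subset\mathcal H$ and a set $A$ of sample points is
$$\Delta_\delta(E,A)=\sum_{C\in\mathcal C_\delta}\big|\mu(E\cap C)-\mu_n^A(C)\big|.$$

**Theorem 4.** Under Assumption 3, there is a sequence $\delta_n\to0$ such that, for every Borel probability measure $\mu$ on $\mathcal H$, the following hold almost surely.

1. *Cheeger constants.* $h_n\to h(\mu)$.
2. *Cheeger cuts.* Suppose $h(\mu)<\infty$, and let $A_n$ attain the minimum defining $h_n$ up to $o(1)$. There are open sets $E_n\subset\mathcal H$ with
$$\frac{\operatorname{Per}(E_n)}{\min\{\mu(E_n),1-\mu(E_n)\}}\to h(\mu),\qquad\Delta_{\delta_n}(E_n,A_n)=o(|A_n|/n).$$
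3. *Γ-convergence.* If $A_n\to E$, then $\liminf_n\operatorname{Cut}_n(A_n)\ge\operatorname{Per}(E)$. For every $E$ of finite perimeter, some sequence $A_n\to E$ has $\operatorname{Cut}_n(A_n)\to\operatorname{Per}(E)$.

The continuum problem need not have a minimizer, and sets of bounded perimeter need not form a compact family. Parts 1 and 2 thus require more than Γ-convergence. They come from the following bound, which is uniform over distributions and over cuts of all sizes.

**Theorem 5.** Let $n\ge3$, $0<\delta\le1/10$, $\sigma>0$, and
$$\theta\ge27\,\delta^{-1}(2\pi d/\delta^2)^{d/2}\log n.\tag{2}$$
For every $\mu$, with probability at least $1-n^{-2}$, each $A\subset[n]$ admits an open set $E\subset\mathcal H$ such that
$$\operatorname{Per}(E)\le(1+6\delta)\operatorname{Cut}_n(A),\qquad\Delta_\delta(E,A)\le\delta\frac{|A|}n+\frac{8\sigma}\delta\operatorname{Cut}_n(A).$$

The set $E$ is a superlevel set of an explicit function of the sample and of $A$. Since $A$ is arbitrary, the guarantee also covers the output of any approximate cut algorithm. If $0<|A|\le n/2$ and $r=n\operatorname{Cut}_n(A)/|A|$, it gives
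$$h(\mu)\le\frac{\operatorname{Per}(E)}{\min\{\mu(E),1-\mu(E)\}}\le\frac{(1+6\delta)\,r}{1-\delta-8\sigma r/\delta},\tag{3}$$
provided the last denominator is positive. Here we used $|\mu(E)-|A|/n|\le\Delta_\delta(E,A)$. In particular, (3) is a distribution-free upper confidence bound for the Cheeger constant.

### 3.3 Properties of the denoising graph

The background vertex is not needed for Γ-convergence, and the bandwidth can follow the intrinsic dimension of the data.

**Proposition 6.**

1. Under Assumption 3, part 3 of Theorem 4 also holds for the graph with parameters $(d_n,\sigma_n,0)$.
2. Let $\mathcal H=\mathbb R^d$, and let $\operatorname{supp}\mu$ be compact with upper box dimension less than $m$. Then Theorem 4 holds with the last limit in Assumption 3 replaced by $\theta_n=O(n\sigma_n^{m+1})$.

The graph is also effectively local. For distinct $i,j\in[n]$, the integrand in (1) is at most $\sqrt{k_ik_j}$, so
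$$W_{ij}\le e^{-\|x_i-x_j\|^2/(8\sigma^2)}.$$
Deleting all edges longer than $4\sigma\sqrt{\log n}$ therefore changes every cut ratio by at most $\sqrt\pi/(n\sigma)$, which tends to zero. In $\mathbb R^d$, edges of length $n^{-1/(d+1)+o(1)}$ thus suffice for universal consistency.

## 4 Connections to other graph constructions

### 4.1 Comparison with graphs of smaller radius

For regular densities, any vanishing radius much larger than $(\log n/n)^{1/d}$ gives consistent cuts (Müller and Penrose, 2020). For general measures, no choice of weights works at that scale.

**Theorem 7.** Let $d\ge2$ and $0<\gamma<d+1$. There is a compactly supported $\mu$ on $\mathbb R^d$ with $h(\mu)>0$ and the following property. Almost surely, there are sets $A_n\subset[n]$ with $|A_n|/n\to1/2$ such that, for all large $n$,
$$\|X_i-X_j\|>n^{-1/\gamma}\qquad\text{for all }i\in A_n,\ j\in[n]\setminus A_n.$$

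Every graph on this sample whose edges have length at most $n^{-1/\gamma}$ has an asymptotically balanced cut of weight zero. The exponent $d+1$ is therefore optimal.

### 4.2 Comparison with normalized kernels

Let $k(x,y)=e^{-\|x-y\|^2/(4\sigma^2)}$ and $D(x)=\int k(x,y)\,d\mu(y)$. Three familiar normalizations replace the weight $\rho^2$ by $\rho$:
$$\omega_1=\frac{k(x,y)}{\sqrt{D(x)D(y)}},\qquad\omega_2=\frac{k(x,y)}2\Big(\frac1{D(x)}+\frac1{D(y)}\Big),\qquad\omega_3=a(x)k(x,y)a(y).$$
Here $a$ is the Sinkhorn scaling, defined by $\int\omega_3(x,y)\,d\mu(y)=1$. See Coifman and Lafon (2006), Zhong et al. (2026) and Marshall and Coifman (2019), respectively. All three can fail even with infinite data.

**Proposition 8.** There are a symmetric probability measure $\mu$ on $[-1,1]$ with $\mu(\{0\})=0$ and $h(\mu)\ge1/4$, and a sequence $\sigma_j\to0$, along which
$$\frac1{\sigma_j}\int_{x<0}\int_{y>0}\omega_l(x,y)\,d\mu(y)\,d\mu(x)\to0,\qquad l=1,2,3.$$

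In the example, atoms near the cut draw weight away from the edges that cross it. The denoising graph cannot behave this way. By Lemma 10 below, its total weight across a cut is the minimum of a sum of nonnegative losses, so adding points on either side never decreases it.

## 5 Conclusion and limitations

The denoising graph has consistent Cheeger cuts for every distribution on a separable Hilbert space, and it attains the optimal exponent of the edge length in $\mathbb R^d$ for $d\ge2$.

The finite-sample bound is one-sided, and we give no rate for the other direction. Theorem 7 settles the exponent but not the logarithmic factors. Condition (2) grows quickly with $d$, so the number of coordinates used for functional data must grow slowly. Finally, the results are statistical and do not address the computational cost of finding an optimal graph cut.

## References

- Ambrosio, L., Di Marino, S. (2014). Equivalent definitions of BV space and of total variation on metric measure spaces. *J. Funct. Anal.*
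- Arias-Castro, E., Pelletier, B., Pudlo, P. (2012). The normalized graph cut and Cheeger constant: from discrete to continuous. *Adv. Appl. Probab.*
- Bakry, D., Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*
- Boucheron, S., Bousquet, O., Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*
- Bungert, L., Slepčev, D. (2025). Convergence of graph Dirichlet energies and graph Laplacians on intersecting manifolds of varying dimensions. arXiv:2509.24458.
- Coifman, R., Hirn, M. (2013). Bi-stochastic kernels via asymmetric affinity functions. *Appl. Comput. Harmon. Anal.*
- Coifman, R., Lafon, S. (2006). Diffusion maps. *Appl. Comput. Harmon. Anal.*
- Divol, V. (2026). Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150.
- Feydy, J., Séjourné, T., Vialard, F.-X., Amari, S., Trouvé, A., Peyré, G. (2019). Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS.*
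- García Trillos, N., Murray, R., Thorpe, M. (2022). From graph cuts to isoperimetric inequalities: convergence rates of Cheeger cuts on data clouds. *Arch. Ration. Mech. Anal.*
- García Trillos, N., Slepčev, D. (2016). Continuum limit of total variation on point clouds. *Arch. Ration. Mech. Anal.*
- García Trillos, N., Slepčev, D., von Brecht, J., Laurent, T., Bresson, X. (2016). Consistency of Cheeger and ratio graph cuts. *JMLR.*
- Gneiting, T., Raftery, A. (2007). Strictly proper scoring rules, prediction, and estimation. *JASA.*
- HaoChen, J., Wei, C., Gaidon, A., Ma, T. (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS.*
- Kothari, P., Nayyeri, A., O'Donnell, R., Wu, C. (2014). Testing surface area. *SODA.*
- Lee, Y. T., Shen, R., Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT.*
- Li, C., Neuman, A. M. (2026). Consistency of augmentation graph and network approximability in contrastive learning. *JMLR.*
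- Maier, M., von Luxburg, U., Hein, M. (2013). How the result of graph clustering methods depends on the construction of the graph. *ESAIM Probab. Stat.*
- Marshall, N., Coifman, R. (2019). Manifold learning with bi-stochastic kernels. *IMA J. Appl. Math.*
- Miranda, M. (2003). Functions of bounded variation on "good" metric spaces. *J. Math. Pures Appl.*
- Müller, T., Penrose, M. (2020). Optimal Cheeger cuts and bisections of random geometric graphs. *Ann. Appl. Probab.*
- Narayanan, H., Belkin, M., Niyogi, P. (2006). On the relation between low density separation, spectral clustering and graph cuts. *NeurIPS.*
- Neeman, J. (2014). Testing surface area with arbitrary accuracy. *STOC.*
- Schervish, M. (1989). A general method for comparing probability assessors. *Ann. Statist.*
- Shi, J., Malik, J. (2000). Normalized cuts and image segmentation. *IEEE TPAMI.*
- Stone, C. (1977). Consistent nonparametric regression. *Ann. Statist.*
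- Zhang, J., Scott, C. (2025). Flow straight and fast in Hilbert space: functional rectified flow. arXiv:2509.10384.
- Zhang, Y., Rohe, K. (2018). Understanding regularized spectral clustering via graph conductance. *NeurIPS.*
- Zhong, Z., Korolev, Y., Thorpe, M. (2026). Large data limits of Laplace learning for Gaussian measure data in infinite dimensions. arXiv:2601.14515.

## A Proofs and remarks

### A.1 Remarks on the perimeter

By Definition 1, $\operatorname{Per}(E)=\operatorname{Per}(E^c)$. A diagonal argument shows that $\operatorname{Per}$ is lower semicontinuous under $L^1(\mu)$ convergence of indicators.

Call $f$ *smooth cylindrical* if $f=f_0\circ P_m$ for some $m$, where $f_0:\mathbb R^m\to[0,1]$ is smooth with bounded first and second derivatives.

**Lemma 9.**

(a) If $g:\mathcal H\to[0,1]$ is Lipschitz, then $\int_0^1\operatorname{Per}(\{g>t\})\,dt\le\int L_g\,d\mu$.

(b) If $\operatorname{Per}(E)<\infty$ and $\eta>0$, some smooth cylindrical $f$ satisfies $\|f-1_E\|_{L^1(\mu)}\le\eta$ and $\int\|\nabla f\|\,d\mu\le\operatorname{Per}(E)+\eta$.

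*Proof.* (a) Let $\nu$ be the image of $L_g\,\mu$ under $g$. Approximating $1_{\{g>t\}}$ by $\min\{1,k(g-t)_+\}$ gives
$$\operatorname{Per}(\{g>t\})\le\liminf_kk\,\nu([t,t+1/k]).$$
For almost every $t$, the right side is the density of the absolutely continuous part of $\nu$. Integrate in $t$.

(b) By truncation, it suffices to approximate a Lipschitz $g:\mathcal H\to[0,1]$. We project and mollify, as in Zhang and Scott (2025). Let $\Pi_k$ be the orthogonal projection onto the span of the first $\min\{k,\dim\mathcal H\}$ basis vectors. Mollify the restriction of $g$ to this span at radius $1/k$, and compose with $\Pi_k$.

The resulting $f_k$ are smooth cylindrical, uniformly Lipschitz, and converge pointwise to $g$. Moreover,
$$\|\nabla f_k(x)\|\le\operatorname{Lip}\big(g|_{B(x,\ \|x-\Pi_kx\|+2/k)}\big).$$
Thus $\limsup_k\|\nabla f_k\|\le L_g$ pointwise. Dominated convergence and the reverse Fatou lemma finish the proof. ∎

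### A.2 Technical lemmas

Put $\tau=\theta\,n^{-1}(2\pi\sigma^2)^{-d/2}$. For $A\subset[n]$, let $y_i=1_A(i)$. For a Borel function $u:\mathbb R^d\to[0,1]$ and $q\in\{1,2\}$, define
$$R_q(A,u)=\frac1n\sum_{i=1}^n\mathbb E|y_i-u(Z_i)|^q+\tau\int u^q\,dz.$$

**Lemma 10.** The function $u_A=\sum_{i\in A}k_i\big/\sum_{l=0}^nk_l$ minimizes $R_2(A,\cdot)$, and
$$R_2(A,u_A)=\tfrac12R_1(A,u_A)=\frac\sigma{\sqrt\pi}\operatorname{Cut}_n(A).$$

*Proof.* Let $a=\sum_{i\in A}k_i$ and $b=\theta+\sum_{i\in[n]\setminus A}k_i$. Then
$$R_q(A,u)=n^{-1}(2\pi\sigma^2)^{-d/2}\int\big(a(1-u)^q+bu^q\big)\,dz.$$
For $q=2$, the integrand is minimized at $u=a/(a+b)$, with value $ab/(a+b)$. At the same $u$, the integrand for $q=1$ is $2ab/(a+b)$. Compare with (1). ∎

The next lemma is the main step. It does not involve the data distribution.

**Lemma 11 (Rounding).** Let $u:\mathbb R^d\to[0,1]$ be Borel and let $0<\delta\le1/10$. There is a Lipschitz $C^1$ function $g:\mathbb R^d\to[0,1]$ such that, whenever $\|x-x'\|\le\delta\sigma$ and $y\in\{0,1\}$,
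$$\|\nabla g(x)\|\le\big(1+\tfrac32\delta\big)\frac{\sqrt\pi}\sigma\,\mathbb E\big(y-u(x'+\sigma\xi)\big)^2,\tag{4}$$
$$|g(x)-y|\le6\,\mathbb E\big|y-u(x'+\sigma\xi)\big|.\tag{5}$$

*Proof.* Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Step 1: smoothing the level sets.** For $t\in(0,1)$, put
$$p_t(x)=\mathbb P\big(u(x+\sigma\xi)>t\big),\qquad a_t=\Phi^{-1}(p_t).$$
If $\{u>t\}$ or its complement is Lebesgue null, then $a_t$ is identically $-\infty$ or $+\infty$. Otherwise $p_t$ is smooth with values in $(0,1)$, and for a unit vector $e$,
$$\sigma\,\partial_ep_t(x)=\mathbb E\big[\langle e,\xi\rangle1_{\{u(x+\sigma\xi)>t\}}\big]\le\varphi(a_t(x)).$$
The inequality holds because, among events of a given probability, an upper tail of $\langle e,\xi\rangle$ maximizes this expectation. Hence $\|\nabla a_t\|\le1/\sigma$. In all cases, for $\|x-x'\|\le\delta\sigma$,
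$$\Phi(a_t(x)-\delta)\le p_t(x'),\qquad\Phi(-a_t(x)-\delta)\le1-p_t(x').\tag{6}$$

**Step 2: a profile for each level.** Define
$$m_t^\delta(s)=\min\{t\,\Phi(s-\delta),\ (1-t)\,\Phi(-s-\delta)\},\qquad c=\int_0^1\!\!\int_{\mathbb R}m_t^\delta(s)\,ds\,dt.$$
The function $m_t^0$ increases up to $s_t=\Phi^{-1}(1-t)$, where it equals $t(1-t)$, and then decreases. Since $\int_{-\infty}^s\Phi=s\Phi(s)+\varphi(s)$,
$$\int m_t^0\,ds=t\big[(1-t)s_t+\varphi(s_t)\big]+(1-t)\big[\varphi(s_t)-ts_t\big]=\varphi(s_t).$$
A change of variables gives $\int_0^1\varphi(s_t)\,dt=\int\varphi^2=1/(2\sqrt\pi)$.

Each nonempty superlevel set of $m_t^0$ at a positive height is an interval. Passing to $m_t^\delta$ moves both of its endpoints inward by $\delta$. Thus $\int m_t^\delta\ge\int m_t^0-2\delta\,t(1-t)$, and
$$c\ge\frac1{2\sqrt\pi}-\frac\delta3.$$
For $\delta\le1/10$, this implies
$$\frac1{2c}\le\big(1+\tfrac32\delta\big)\sqrt\pi,\qquad\frac{\sqrt{\pi/2}}c\le6.\tag{7}$$

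**Step 3: the gradient bound.** Set
$$g(x)=\frac1c\int_0^1\!\!\int_{-\infty}^{a_t(x)}m_t^\delta(s)\,ds\,dt\in[0,1].$$
Each inner integral is $C^1$ in $x$, with gradient bounded by $1/\sigma$. So $g$ is Lipschitz and $C^1$. By (6),
$$\sigma\|\nabla g(x)\|\le\frac1c\int_0^1\min\big\{t\,p_t(x'),\ (1-t)(1-p_t(x'))\big\}\,dt.$$
With $U=u(x'+\sigma\xi)$, we have
$$\int_0^1t\,p_t(x')\,dt=\tfrac12\mathbb EU^2,\qquad\int_0^1(1-t)(1-p_t(x'))\,dt=\tfrac12\mathbb E(1-U)^2.$$
Together with (7), this proves (4) for both values of $y$.

**Step 4: the approximation bound.** The tail bound $\Phi(-|s|)\le\frac12e^{-s^2/2}=\sqrt{\pi/2}\,\varphi(s)$ gives
$$m_t^\delta(s)\le\sqrt{\pi/2}\,\min\{\varphi(s-\delta),\varphi(s+\delta)\}.$$
By (6) and (7),
$$g(x)\le6\int_0^1\Phi(a_t(x)-\delta)\,dt\le6\,\mathbb EU,$$
$$1-g(x)\le6\int_0^1\Phi(-a_t(x)-\delta)\,dt\le6\,\mathbb E(1-U).$$
This proves (5). ∎

**Lemma 12.** Under the hypotheses of Theorem 5, with probability at least $1-n^{-2}$,
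$$|\mu(C)-\mu_n(C)|\le\delta\mu_n(C)+\tau\operatorname{vol}(C)\qquad\text{for all }C\in\mathcal C_\delta.\tag{8}$$

*Proof.* We use the Vapnik–Chervonenkis relative deviation inequality (Boucheron et al., 2005, Theorem 5.1). For a class of sets with at most $S$ traces on any $2n$ points, it states that
$$\mathbb P\big(\exists C:\ \mu(C)-\mu_n(C)>\beta\sqrt{\mu(C)}\big)\le4Se^{-n\beta^2/4},$$
and that the same bound holds with $\mu$ and $\mu_n$ exchanged.

Disjoint cells have $S\le2n+1$. Take $\beta^2=24\log n/n$. Outside an event of probability at most $8(2n+1)n^{-6}\le n^{-2}$, every cell satisfies $|\sqrt{\mu(C)}-\sqrt{\mu_n(C)}|\le\beta$. Hence
$$|\mu(C)-\mu_n(C)|\le2\beta\sqrt{\mu_n(C)}+\beta^2\le\delta\mu_n(C)+\frac{27\log n}{n\delta}.$$
By (2), the last term is at most $\frac\theta n\big(\frac{\delta^2}{2\pi d}\big)^{d/2}=\tau\operatorname{vol}(C)$. ∎

### A.3 From graph cuts to sets

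*Proof of Theorem 5.* Work on the event (8). Fix $A$, and let $g$ be given by Lemma 11 for $u=u_A$. Put $M_C=\sup_C\|\nabla g\|$. Then
$$\int\|\nabla(g\circ P_d)\|\,d\mu\le(1+\delta)\sum_C\mu_n(C)M_C+\tau\sum_C\operatorname{vol}(C)M_C.$$
In the first sum, apply (4) with $(x',y)=(x_i,y_i)$ for each $x_i\in C$. In the second, apply it with $y=0$ and integrate over $x'\in C$. Since $\int\mathbb E\,u(x'+\sigma\xi)^2\,dx'=\int u^2$, Lemma 10 gives
$$\int\|\nabla(g\circ P_d)\|\,d\mu\le(1+\delta)\big(1+\tfrac32\delta\big)\operatorname{Cut}_n(A).$$
By Lemma 9(a), there is $t\in[\delta,1-\delta]$ for which the open set $E=\{g\circ P_d>t\}$ satisfies
$$\operatorname{Per}(E)\le\frac{(1+\delta)(1+\frac32\delta)}{1-2\delta}\operatorname{Cut}_n(A)\le(1+6\delta)\operatorname{Cut}_n(A).$$

It remains to bound the discrepancy. Let $e_C=\mu(E\cap C)/\mu(C)$; if $\mu(C)=0$, let $e_C$ be any value taken by $1_E$ on $C$. For $y\in\{0,1\}$ we have $|1_{\{g>t\}}-y|\le|g-y|/\delta$. Thus (5) gives
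$$|e_C-y|\le\frac6\delta\,\mathbb E|y-u(x'+\sigma\xi)|\qquad\text{for all }x'\in C.\tag{9}$$
By (8),
$$\begin{aligned}|\mu(E\cap C)-\mu_n^A(C)|&\le|\mu(C)-\mu_n(C)|\,e_C+\frac1n\sum_{i:\,x_i\in C}|e_C-y_i|\\&\le\delta\mu_n^A(C)+\frac{1+\delta}n\sum_{i:\,x_i\in C}|e_C-y_i|+\tau\operatorname{vol}(C)\,e_C.\end{aligned}$$
Apply (9) with the same choices of $(x',y)$ as before, and sum over cells. By Lemma 10,
$$\Delta_\delta(E,A)\le\delta\frac{|A|}n+\frac{6(1+\delta)}\delta R_1(A,u_A)\le\delta\frac{|A|}n+\frac{8\sigma}\delta\operatorname{Cut}_n(A).\qquad∎$$

### A.4 From sets to graph cuts

In this subsection Assumption 3 holds, and we omit the index $n$ from $d,\sigma,\theta,\tau$. A ball of radius $R$ in $\mathbb R^d$ has volume at most $(2\pi eR^2/d)^{d/2}$. We can therefore choose $K_n\to\infty$ slowly enough that
$$\frac\tau\sigma\operatorname{vol}B(0,2K_n\sqrt d)\le\frac{(2\sqrt e\,K_n)^d\,\theta}{n\sigma^{d+1}}\to0.\tag{10}$$
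Define the cutoff
$$\chi_n(z)=\min\Big\{1,\Big(2-\frac{\|z\|}{K_n\sqrt d}\Big)_+\Big\}.$$

**Lemma 13.** Suppose $\mu_n\to\mu$ weakly. Every $E$ of finite perimeter admits $A_n\to E$ with $\limsup_n\operatorname{Cut}_n(A_n)\le\operatorname{Per}(E)$.

*Proof.* **Step 1: smooth functions.** Let $f$ be smooth cylindrical. For large $n$, regard it as a function on $\mathbb R^d$, and set
$$F=f\chi_n,\qquad A_{n,t}=\{i:F(x_i)>t\},\qquad u_t(z)=\mathbb P\big(F(z+\sigma\xi')>t\big).$$
For $v\in[0,1]$ and i.i.d. $V,V'\in[0,1]$,
$$\int_0^1\big(1_{\{v>t\}}-\mathbb P(V>t)\big)^2dt=\mathbb E|v-V|-\tfrac12\mathbb E|V-V'|.$$
This is the kernel form of the continuous ranked probability score (Gneiting and Raftery, 2007), and it follows by expanding the square at each $t$. With $Y=x+\sigma(\xi+\xi')$ and $Y'=x+\sigma(\xi+\xi'')$, it gives
$$\int_0^1\mathbb E\big(1_{\{F(x)>t\}}-u_t(x+\sigma\xi)\big)^2dt=\mathbb E|F(x)-F(Y)|-\tfrac12\mathbb E|F(Y)-F(Y')|.\tag{11}$$

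The function $f$ depends on a fixed number of coordinates, and $\chi_n$ has Lipschitz constant $1/(K_n\sqrt d)$. Taylor's theorem therefore gives, uniformly in $x$,
$$\mathbb E\big|F(Y)-F(x)-\chi_n(x)\langle\nabla f(x),Y-x\rangle\big|\le C_f\sigma^2+\sqrt2\,\sigma/K_n=o(\sigma).$$
The same holds for $Y'$. Both $Y-x$ and $Y-Y'$ have law $\mathcal N(0,2\sigma^2I)$. So both expectations on the right of (11) equal
$$\frac{2\sigma}{\sqrt\pi}\chi_n(x)\|\nabla f(x)\|+o(\sigma),$$
and (11) is at most $\sigma\|\nabla f(x)\|/\sqrt\pi+o(\sigma)$.

For the background term, (10) gives
$$\tau\int_0^1\!\!\int u_t^2\,dz\,dt\le\tau\int F\,dz=o(\sigma).$$
Using $u_t$ as a competitor in Lemma 10, we conclude that
$$\int_0^1\operatorname{Cut}_n(A_{n,t})\,dt\le\int\|\nabla f\|\,d\mu_n+o(1)=\int\|\nabla f\|\,d\mu+o(1).\tag{12}$$

**Step 2: choosing a level.** Fix $0<\eta<1/4$. By Lemma 9(b), choose $f$ with $\|f-1_E\|_{L^1(\mu)}\le\eta^2$ and $\int\|\nabla f\|\,d\mu\le\operatorname{Per}(E)+\eta$. By (12), there are $t_n\in[\eta,1-\eta]$ such that $A_n=A_{n,t_n}$ satisfies
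$$\limsup_n\operatorname{Cut}_n(A_n)\le\frac{\operatorname{Per}(E)+\eta}{1-2\eta}.$$
We have $|1_{\{F>t_n\}}-F|\le\min\{F,1-F\}/\eta$. By tightness of $(\mu_n)$, we also have $F=f$ at all but $o(n)$ sample points. Hence
$$\limsup_n\frac1n\sum_i|1_{A_n}(i)-f(X_i)|\le\frac1\eta\int\min\{f,1-f\}\,d\mu\le\eta.$$
Since $f\mu_n\to f\mu$ weakly, the bounded Lipschitz distance from $\mu_n^{A_n}$ to $1_E\mu$ has upper limit at most $\eta+\eta^2$. This distance metrizes weak convergence, so a diagonal argument as $\eta\to0$ proves the lemma. ∎

### A.5 Proof of the main theorem

*Proof of Theorem 4.* By Assumption 3, condition (2) eventually holds for each fixed $\delta$. Choose a deterministic $\delta_n\to0$ with $\delta_n\ge\sqrt{\sigma_n}$ that satisfies (2) for all large $n$. Almost surely, $\mu_n\to\mu$ weakly and, by the Borel–Cantelli lemma, the conclusion of Theorem 5 holds for all large $n$. Fix such an outcome.

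**Part 3.** Let $A_n\to E$. We may assume that $\liminf_n\operatorname{Cut}_n(A_n)$ is finite and pass to a subsequence that attains it. Theorem 5 gives sets $E_n$ with
$$\operatorname{Per}(E_n)\le(1+6\delta_n)\operatorname{Cut}_n(A_n),\qquad\Delta_{\delta_n}(E_n,A_n)\to0.$$
Let $\psi$ be bounded and Lipschitz, and let it depend on finitely many coordinates. For large $n$, its oscillation on each cell is at most $\operatorname{Lip}(\psi)\delta_n\sigma_n$. Therefore
$$\int_{E_n}\psi\,d\mu=\int\psi\,d\mu_n^{A_n}+o(1)\to\int_E\psi\,d\mu.$$
Such functions are dense in $L^1(\mu)$, so $\int_{E_n}\psi\,d\mu\to\int_E\psi\,d\mu$ for all $\psi\in L^1(\mu)$. Taking $\psi=1_E$ and $\psi=1$ shows that $\mu(E_n\triangle E)\to0$. Lower semicontinuity now gives $\operatorname{Per}(E)\le\liminf_n\operatorname{Cut}_n(A_n)$. Lemma 13 supplies a sequence that attains this bound.

**Part 1, lower bound.** Suppose $h_n\to r<\infty$ along a subsequence. Apply (3) to optimal cuts. Since $\delta_n\to0$ and $\sigma_n/\delta_n\to0$, we obtain $h(\mu)\le r$. Thus $\liminf_nh_n\ge h(\mu)$.

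**Part 1, upper bound.** Let $0<\mu(E)<1$ and $\operatorname{Per}(E)<\infty$. By part 3, there are $A_n\to E$ and $B_n\to E^c$ whose cut values both tend to $\operatorname{Per}(E)$. We first make them disjoint. For every continuous $\psi:\mathcal H\to[0,1]$,
$$\frac{|A_n\cap B_n|}n\le\int\psi\,d\mu_n^{A_n}+\int(1-\psi)\,d\mu_n^{B_n}\to\|\psi-1_{E^c}\|_{L^1(\mu)}.$$
The limit can be made arbitrarily small. Hence $A_n'=A_n\setminus B_n\to E$ and $B_n'=B_n\setminus A_n\to E^c$.

In any undirected graph, an edge-by-edge check shows that
$$\operatorname{Cut}_n(A_n')+\operatorname{Cut}_n(B_n')\le\operatorname{Cut}_n(A_n)+\operatorname{Cut}_n(B_n).$$
By part 3, each term on the left has lower limit at least $\operatorname{Per}(E)$, so both converge to $\operatorname{Per}(E)$. The smaller of $A_n'$ and $B_n'$ has at most $n/2$ points, and its fraction of the sample tends to $\min\{\mu(E),1-\mu(E)\}$. Taking the infimum over $E$ gives $\limsup_nh_n\le h(\mu)$.

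**Part 2.** By part 1, the ratios $r_n=n\operatorname{Cut}_n(A_n)/|A_n|$ tend to $h(\mu)<\infty$. Let $E_n$ be the sets from Theorem 5. By (3), their Cheeger ratios tend to $h(\mu)$. Finally,
$$\Delta_{\delta_n}(E_n,A_n)\le\Big(\delta_n+\frac{8\sigma_nr_n}{\delta_n}\Big)\frac{|A_n|}n=o(|A_n|/n).\qquad∎$$

### A.6 Proof of Proposition 6

**Part 1.** Let $\operatorname{Cut}_n^0$ and $u_A^0$ correspond to $\theta=0$. Lemma 10 gives $\operatorname{Cut}_n^0\le\operatorname{Cut}_n$, so the upper bound in Lemma 13 remains valid.

For the lower bound, put $A^t=\{i\in A:\chi_n(x_i)>t\}$ and use $u_A^0\,1_{\{\chi_n>t\}}$ as a competitor for $A^t$ in Lemma 10. For $y,\alpha,\beta\in\{0,1\}$ and $u\in[0,1]$,
$$(y\alpha-u\beta)^2\le(y-u)^2+|\alpha-\beta|.$$
Integrate in $t$, and use (10) and $\mathbb E|\chi_n(x_i)-\chi_n(Z_i)|\le\sigma/K_n$. Uniformly in $A$, this gives
$$\int_0^1\operatorname{Cut}_n(A^t)\,dt\le\operatorname{Cut}_n^0(A)+o(1).$$
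If $A_n\to E$, then $A_n^{t_n}\to E$ for any $t_n\in(0,1)$. Choose $t_n$ at which the integrand is at most its average, and apply Theorem 4.

**Part 2.** The last limit in Assumption 3 was used only to bound the background term in Lemma 13. Take any $K_n\to\infty$, and replace $u_t$ by $u_t1_N$, where $N$ is the $\sigma\log(1/\sigma)$-neighborhood of $\operatorname{supp}\mu$. The sample loss increases by at most $\mathbb P(\|\xi\|\ge\log(1/\sigma))=o(\sigma)$.

Choose $m'<m$ above the box dimension of the support. Then $\operatorname{vol}(N)=O\big((\sigma\log(1/\sigma))^{d-m'}\big)$. Since $\theta=O(n\sigma^{m+1})$, we get $\tau\operatorname{vol}(N)=o(\sigma)$, and (12) holds as before. ∎

## B Counterexamples for other graphs

### B.1 Proof of Theorem 7

We take $\mu$ to be the average of arclength over random curves. Each curve descends one tree, passes through a Cantor set, and ascends a second tree.

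**Step 1: the basic pattern.** Choose $0<r<1/2$ such that
$$s:=\frac{d\log2}{\log(1/r)}>\gamma-1,$$
and put $a=(1/2-r)/2\in(0,1/4)$. Let $Q=[-1,1]^d$ and $p=(0,\dots,0,1)$. For $c\in\{\pm\frac12\}^d$, let $S_c(x)=c+rx$. The cubes $S_c(Q)$ are disjoint and lie at distance $2a$ from $\partial Q$.

For a word $w=c_1\cdots c_k$, put $S_w=S_{c_1}\circ\dots\circ S_{c_k}$, and call $S_w(Q)$ a cube of level $k$. Let $\mathcal K$ be the Cantor set of points that lie in a cube of every level.

Let $T$ be the union of the following sets, where "vertical" refers to the last coordinate:

- the two plates $[-1+a,\frac12]\times[-\frac12,\frac12]^{d-2}\times\{z\}$, for $z=-a$ and $z=1-a$;
- the vertical connector between the plates at horizontal position $(-1+a,0,\dots,0)$;
- the vertical segments of length $a$ that join $p$ to the upper plate and each $S_c(p)$ to the plate just above it.

The set $T\subset Q$ is compact and polygonally connected, and $T\cap S_c(Q)=\{S_c(p)\}$.

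Moreover, $T\cap(-T)=\emptyset$. The connector misses $-T$, which lies in $\{x_1\ge-\frac12\}$. The rest of $T$ has heights in $[-2a,-a]\cup[1-2a,1]$, and this set is disjoint from its negative.

**Step 2: the measure.** For each $c$, fix a polygonal path $\ell_c\subset T$ from $p$ to $S_c(p)$. Draw $c_1,c_2,\dots$ independently and uniformly.

The paths $S_{c_1\cdots c_k}(\ell_{c_{k+1}})$, $k\ge0$, concatenate to a curve from $p$ to a point of $\mathcal K$. The paths $S_{c_1\cdots c_k}(-\ell_{-c_{k+1}})$ concatenate to a curve from $-p$ to the same point. Together they form a random curve $\Gamma$ whose length is bounded by a constant $L$. Let $\mu$ be the expected arclength measure of $\Gamma$, normalized to have mass one.

For Lipschitz $f$ and $x\in\Gamma$, we have $|f(x)-f(p)|\le\int_\Gamma L_f$. Integrating along $\Gamma$ and taking expectations gives
$$\int|f-f(p)|\,d\mu\le L\int L_f\,d\mu.$$
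Since $\inf_{b\in\mathbb R}\|1_E-b\|_{L^1(\mu)}=\min\{\mu(E),1-\mu(E)\}$, it follows that $h(\mu)\ge1/L$.

The curve has positive length in $S_w(Q)$ only if its sequence of letters starts with $w$. Hence, for $|w|=k$,
$$\mu(S_w(Q))\le C\,2^{-dk}r^k=C\,r^{(s+1)k}.\tag{13}$$
In particular, $\mu(\mathcal K)=0$.

**Step 3: separation of the trees.** There is $c_0>0$ such that
$$\operatorname{dist}\big(S_w(T),S_v(-T)\big)\ge c_0r^{|u|},\tag{14}$$
where $u$ is the longest common prefix of $w$ and $v$. By rescaling, it suffices to treat an empty $u$. There are three cases.

- If both words are empty, use $T\cap(-T)=\emptyset$.
- If both are nonempty, the two sets lie in different cubes of level one.
- If only one is empty, assume by symmetry that it is $w$, and let $c$ be the first letter of $v$. Then $S_v(-T)$ lies in $S_c\big((-T)\cup\bigcup_{c'}S_{c'}(Q)\big)$. This compact subset of $S_c(Q)$ omits $S_c(p)$, so it misses $T$.

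Thus $U^\pm=\bigcup_wS_w(\pm T)$ are disjoint, and by symmetry each has mass $1/2$. If $x\in U^+$ and $y\in U^-$ satisfy $\|x-y\|\le\varepsilon$, then by (14) they share a cube of diameter at most $C_0\varepsilon$, where $C_0=2\sqrt d/c_0$. Hence $\operatorname{dist}(x,\mathcal K)\le C_0\varepsilon$.

**Step 4: the sample.** Join sample points at distance at most $\varepsilon=n^{-1/\gamma}$. Call a connected component *mixed* if it meets both $U^+$ and $U^-$.

Fix an integer $M$. By Step 3, a mixed component with at least $M$ vertices has $M$ vertices within $(M+C_0)\varepsilon$ of one point of $\mathcal K$. Let $k$ be the largest integer with $2ar^k>(M+C_0)\varepsilon$, so that $r^k\asymp\varepsilon$. Each point of $\mathcal K$ is at distance at least $2ar^k$ from the boundary of its cube of level $k$. These $M$ vertices therefore lie in one such cube.

There are $r^{-sk}$ cubes of level $k$. By (13), the probability that one of them contains $M$ sample points is at most
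$$C_M\,\varepsilon^{-s}(n\varepsilon^{s+1})^M.$$
Since $s+1>\gamma$, this is summable in $n$ when $M$ is large enough.

Almost surely, for large $n$, every mixed component thus has fewer than $M$ vertices and lies within $(M+C_0)\varepsilon$ of $\mathcal K$. Let $A_n$ be the union of the components contained in $U^+$. No edge leaves $A_n$. Since $\mathcal K$ is closed and $\mu(\mathcal K)=0$, the law of large numbers gives $|A_n|/n\to\mu(U^+)=1/2$. ∎

### B.2 Proof of Proposition 8

**The measure.** Put $\sigma_1=b_1=1$. For $j\ge2$, let $b_j=j\sigma_j$ and $m_j=\sigma_je^{3j^2/4}$, where $\sigma_j$ is chosen so small that
$$b_j\le\frac{b_{j-1}}2,\qquad m_j\le\frac{\sigma_{j-1}}{2j},\qquad j\,e^{-b_{j-1}/(16\sigma_j)}\le\sigma_j^2.$$
Define
$$\mu=\operatorname{Leb}|_{[-1,1]}+\sum_{j\ge2}m_j(\delta_{b_j}+\delta_{-b_j}).$$
Its total mass is at most $4$. Since $|f(x)-f(0)|\le\int_{-1}^1L_f\,dx$ on $[-1,1]$, the normalized measure has Cheeger constant at least $1/4$. The three cut integrals are homogeneous of degree one in $\mu$, so we leave $\mu$ unnormalized. Denote them by $I_1,I_2,I_3$. We must show that each is $o(\sigma_j)$.

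Fix $j$, write $\sigma,b,m$ for $\sigma_j,b_j,m_j$, and let $G=(-b,b)$. The atoms with index above $j$ have total mass at most $2\sigma/j$, so $\mu(G)\le4j\sigma$. For $c\in\{\frac12,1\}$,
$$J_c:=\int_{x<0}e^{-cj|x|/\sigma}\,d\mu(x)\le\frac\sigma{cj}+me^{-cj^2}+\frac\sigma j+\sigma^2.$$
The four terms come from the Lebesgue part, the atom at $-b$, the later atoms and the earlier atoms. Thus $J_1=o(\sigma)$ and $J_{1/2}=O(\sigma e^{j^2/4})$.

For $x<0$, direct calculation gives
$$k(x,y)\le e^{-j|x|/\sigma}\,k(x,-y)\qquad(y\ge b),\tag{15}$$
$$k(x,y)\le e^{j^2/4}e^{-j|x|/(2\sigma)}\,k(x,-b)\qquad(y>0).\tag{16}$$

**Degree normalizations.** By symmetry,
$$I_2=\int_{x<0}\int_{y>0}\frac{k(x,y)}{D(x)}\,d\mu(y)\,d\mu(x).$$
For $y\ge b$, use (15). For $0<y<b$, use (16) and $D(x)\ge m\,k(x,-b)$. This yields
$$I_2\le J_1+\frac{\mu(G)}m\,e^{j^2/4}J_{1/2}=o(\sigma)+O(j\sigma e^{-j^2/4})=o(\sigma).$$
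The arithmetic–geometric mean inequality gives $I_1\le I_2$.

**Sinkhorn normalization.** For a Gaussian kernel and a compactly supported measure, there is a unique positive continuous scaling $a$ (see Feydy et al., 2019). By uniqueness, $a$ is even. Put $\nu=a\mu$. The kernel $\omega_3$ is symmetric and its rows integrate to one, so (15) gives
$$I_3\le2J_1+\nu(G)^2.$$

Every Borel set $B$ of diameter at most $\sigma$ satisfies
$$e^{-1/4}\nu(B)^2\le\int_B\int_B\omega_3\,d\mu\,d\mu\le\mu(B).$$
Apart from the earlier atoms, each interval of length $\sigma$ has $\mu$-mass $O(m)$, and hence $\nu$-mass $O(\sqrt m)$. The earlier atoms lie at distance at least $b_{j-1}/2$ from $b$, and they contribute $O(\sigma^2)$ to $\int k(b,y)\,d\nu(y)$. Summing over intervals gives
$$\frac1{a(b)}=\int k(b,y)\,d\nu(y)\le C\sqrt m.$$
Hence $\nu(\{b\})=\nu(\{-b\})\ge\sqrt m/C$. Every $x\in G$ is within distance $b$ of one of these two atoms, so $a(x)\le Ce^{j^2/4}/\sqrt m$. Therefore
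$$\nu(G)^2\le C^2\mu(G)^2\,\frac{e^{j^2/2}}m=O(j^2\sigma e^{-j^2/4}),$$
and $I_3=o(\sigma)$. ∎
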